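# Graded Doubts about Independent Tests: Exact Conservative Confidence in Software Reliability, with Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An assessor who doubts that software tests are independent may still regard strong correlation as less plausible than weak correlation. The conservative confidence bound of Salako and Zhao cannot use this judgement. It constrains only the sign of the correlation, and it tends to zero during failure-free testing whenever positive correlation is possible. We extend their theorem to arbitrary upper and lower bounds on the prior distribution of the strength of dependence, and remove its restriction on the amount of doubt. We obtain the exact worst-case confidence in a bound on the probability of failure on demand (*pfd*), prove that the worst-case prior is unique, and show that one explicit prior is asymptotically worst. This yields a sharp criterion. For a class of *pfd* priors containing every Beta distribution, conservative confidence tends to one if and only if the largest admissible probability of a correlation of at least $1-t$ is $o(P(\textit{pfd}\le t))$ as $t\to0$. For power-law beliefs, we also determine the exact order of the worst-case odds after a fixed number of failures.

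## 1. Introduction

Suppose an on-demand system passes $n$ operational tests, and an assessor must decide whether its unknown *pfd* $X$ meets a bound $b$. A long run of successes has two explanations: failures are rare, or outcomes are so strongly correlated that the tests keep repeating the first result. The assessor's prior beliefs determine how these explanations are weighed.

Salako and Zhao [1] made this precise using *conservative Bayesian inference* (CBI). Given a prior density for $X$, and the probabilities of negative and of positive correlation, they found the least possible posterior confidence in $X\le b$. Their worst case treats all positive correlation as perfect correlation, so testing eventually destroys confidence. This leaves open which doubts testing can overcome. Our contributions are:

1. the exact conservative confidence, and the structure of the unique worst-case prior, under *graded* doubts about independence (Theorem 1). The theorem of [1] and the failure-free bound of its sequel [2, Theorem 2] are recovered as special cases (Corollaries 1 and 2);
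2. an explicit prior, independent of $n$, that is asymptotically worst (Theorem 2), and a necessary and sufficient condition for confidence to tend to one (Corollary 3);
3. sharp rates and thresholds when testing reveals failures (Theorem 3).

Section 2 covers related work, Section 3 reviews the result of [1], and Section 4 sets up the model. The theorems are stated in Section 5, applied in Section 6 and discussed in Section 7. Section 8 concludes. Proofs are in the appendices.

## 2. Related Work

### 2.1 Conservative Assessment with Dependent Tests

CBI originates with Bishop *et al.* [3]. Salako and Zhao [1] combined it with the Markov model of Klotz [4]. Their sequel [2] allows failures, and replaces the *pfd* density by a lower bound and one quantile. Both papers describe doubt through the sign of the correlation alone. Muhammad and Salako [5] treat time-varying transition probabilities, with the different aim of bounding the probability of success on the next demand. We keep the model and objective of [1], and enlarge the family of beliefs for which the problem is solved.

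### 2.2 Priors with Constrained Marginals

Lavine *et al.* [6] study Bayesian bounds over priors with given marginals. Salako and Muhammad [7] give convergent discretisations and fixed-point conditions for a broad class of such problems, including Markov likelihoods. These are general methods for a fixed likelihood. Our concern is the structure of the optimum for the Klotz likelihood, and its behaviour as $n$ grows.

We use Kantorovich duality [8] and the rearrangement inequality for submodular functions [9]. The uniqueness proof adapts the "subtwist" argument of Chiappori *et al.* [10] to a likelihood with kinks. It rests on a unimodality property, two cases of which appear in [1]. Lemma 1 proves that property for every pair of dependence levels.

## 3. Review: Doubts about the Sign of the Correlation

In the Klotz model, test outcomes form a stationary two-state Markov chain. A demand fails with probability $x$, and a failure is followed by another with probability $\lambda$. Independence is the case $\lambda=x$. The assessor has a prior for $(X,\Lambda)$.

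Throughout, $0<b<1/2$ and $n\ge2$. The theorem of [1] assumes that $X$ has a given density and that

$$P(\Lambda<X)=\phi_1,\qquad P(\Lambda>X)=\phi_2, \tag{1}$$

$$\phi_1\le P(X\le b)\le1-\phi_2. \tag{2}$$

Its worst-case prior sets $\lambda=0$ on one interval below $b$, $\lambda=1$ on one interval above $b$, and $\lambda=x$ elsewhere. The resulting confidence tends to zero if $\phi_2>0$.

## 4. A Scale for the Strength of Dependence

Write the covariance of successive outcomes as

$$C(x,d)=\begin{cases}d\,x(1-x),&0\le d\le1,\\ d\,\min(x,1-x)^2,&-1\le d<0.\end{cases}$$

Thus $|d|$ is the covariance as a fraction of the most extreme value of the same sign; this is Lewontin's normalisation [11]. For $d\ge0$, $d$ is the ordinary correlation. For each $0<x<1$, the map $d\mapsto\lambda=x+C(x,d)/x$ is a bijection from $[-1,1]$ onto the admissible values of $\lambda$. We therefore regard a prior as a law of $(X,D)$ on $[0,1]\times[-1,1]$.

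A success is followed by another with probability

$$s(x,d)=\begin{cases}1-(1-d)x,&d\ge0,\\ 1-x+dx^2/(1-x),&d<0,\ x\le1/2,\\ (1+d)(1-x),&d<0,\ x\ge1/2.\end{cases}$$

With $m=n-1$, the likelihood of $n$ successes is

$$L(x,d)=(1-x)\,s(x,d)^m .$$

This function is continuous, nonincreasing in $x$, and Lipschitz in $x$ uniformly in $d$. It is strictly increasing in $d$ when $0<x<1$. Put $h(d)=\min(1,1-d)$. The formula for $s$ gives

$$1-2x\le s\le1-h(d)x,\qquad 0\le\partial_ds\le x,\qquad \partial_xs\le-h(d)\ \text{ for }x<\tfrac12. \tag{3}$$

In particular, $L(x,d)\le e^{-mh(d)x}$.

## 5. Conservative Confidence under Graded Doubts

We use two forms of prior knowledge (PK). All quantile functions are taken to be left-continuous.

**Prior Knowledge 1** (distribution of the *pfd*). *$X$ has density $f$, distribution function $F$ and quantile function $\xi$, with $q:=F(b)\in(0,1)$.*

**Prior Knowledge 2** (graded doubt). *The quantile function of $D$ lies between two given quantile functions $d_-\le d_+$, with values in $[-1,1]$ and $d_+\not\equiv-1$.*

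PK2 can express a complete distribution for $D$, or a few statements such as "the correlation exceeds $0.9$ with probability at most $0.001$". Nothing is assumed about how $X$ and $D$ are related.

Define $d_*=d_-$ on $(0,q]$ and $d_*=d_+$ on $(q,1)$. Let $\nu_l$ and $\nu_u$ be the images under $d_*$ of Lebesgue measure on these two intervals, with supports $K_l$ and $K_u$.

**Theorem 1.** *Let $\mathcal D$ be the set of priors satisfying PK1 and PK2.*

*(i) The conservative confidence is*

$$\inf_{\mathcal D}P(X\le b\mid n\text{ successes})=\frac1{1+Q_n},\qquad Q_n=\frac{A_n}{B_n},$$

*where, with $\psi$ ranging over continuous functions on $K_u$ and $K_l$ respectively,*

$$A_n=\min_\psi\left\{\int_q^1\max_{d\in K_u}\big[L(\xi(u),d)-\psi(d)\big]\,du+\int\psi\,d\nu_u\right\},$$

$$B_n=\max_\psi\left\{\int_0^q\min_{d\in K_l}\big[L(\xi(u),d)-\psi(d)\big]\,du+\int\psi\,d\nu_l\right\}.$$

*(ii) Exactly one prior attains the infimum. It is characterised by two conditions: $D$ has law $\nu_l$ on $\{X\le b\}$ and $\nu_u$ on $\{X>b\}$; and, for optimal choices of $\psi$, $D$ almost surely attains the inner extremum.*

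*(iii) If $d_*$ takes $k$ values, this prior makes $D$ a step function of $X$ with at most $2k$ intervals. On each side of $b$, a vector $\psi$ is optimal exactly when the inner extremum selects every level with its prescribed probability.*

For three levels, part (iii) gives the six intervals found in [1]. The next corollary recovers that result without restriction (2), an extension which [1] mentions but does not carry out.

**Corollary 1.** *Under PK1 and (1), for any $\phi_1+\phi_2\le1$, the conservative confidence is $1/(1+Q_n)$ with*

$$Q_n=\frac{\int_b^1(1-x)^nf\,dx+\max_J\int_J[L(x,1)-L(x,0)]f\,dx}{\int_0^b(1-x)^nf\,dx-\max_I\int_I[L(x,0)-L(x,-1)]f\,dx}.$$

*Here $I\subset[0,b]$ and $J\subset[b,1]$ range over intervals of prior probability $\min(\phi_1,q)$ and $\min(\phi_2,1-q)$ respectively.*

The *pfd* distribution may also be partially specified, and may have atoms.

**Corollary 2.** *Replace PK1 by the requirement that the quantile function of $X$ lie between given quantile functions $\xi_-\le\xi_+$. Let $q$ be the length of $\{u:\xi_+(u)\le b\}$, and suppose $0<q<1$. Then Theorem 1(i) holds with $\xi=\xi_+$ on $(0,q]$ and $\xi=\max(\xi_-,b)$ on $(q,1)$.*

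### 5.1 Conservative Beliefs for Long Failure-free Testing

We return to PK1. The worst-case prior generally changes with $n$, but one fixed prior is asymptotically as bad. Let $U$ be uniform on $(0,1)$, and define the *tent prior* by

$$X=\xi(U),\qquad D=\begin{cases}d_-(U),&U\le q,\\ d_+(1+q-U),&U>q.\end{cases}$$

Dependence rises with the *pfd* up to $b$, and falls afterwards. The strongest correlations go to the systems that only just miss the bound. Put $d_0=d_-(0+)$ and

$$\bar A_n=\int_0^{1-q}L\big(\xi(q+v),d_+(1-v)\big)\,dv,\qquad \bar B_n=\int_0^qL\big(\xi(u),d_-(u)\big)\,du.$$

**Theorem 2.** *For every $n$,*

$$\bar A_n\le A_n\le2\bar A_n,\qquad \int_0^bL(x,d_0)f(x)\,dx\le B_n\le\bar B_n. \tag{4}$$

*If $d_-(q)<1$, then $A_n/\bar A_n\to1$ and $B_n/\bar B_n\to1$. Hence $Q_n\sim\bar A_n/\bar B_n$.*

No smoothness or tail condition is required. The hypothesis $d_-(q)<1$ holds, for instance, whenever PK2 allows $P(D=1)=0$.

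Let $G(t)$ be the length of $\{u:d_+(u)\ge1-t\}$. This is the largest value of $P(D\ge1-t)$ that PK2 allows.

**Corollary 3.** *(i) Suppose $F(2x)\le MF(x)$ for some $M$ and all $x>0$, as holds for every Beta prior. Then conservative confidence tends to one if and only if*

$$G(t)/F(t)\to0\qquad\text{as }t\downarrow0.$$

*(ii) Suppose $F(x)\sim a_Fx^\alpha$ and $G(t)\sim a_Gt^\gamma$ at zero, with all four constants positive. Suppose also that $d_0\le0$, and that $F(x)>q$ for $x>b$. Then*

$$Q_n\sim\frac{(1-b)\,a_G\,\Gamma(\gamma+1)}{b^\gamma\,a_F\,\Gamma(\alpha+1)}\;n^{\alpha-\gamma}. \tag{5}$$

The criterion in (i) does not involve the target $b$.

### 5.2 Testing that Reveals Failures

Consider a record of length $n$ that starts and ends with a success. Suppose it contains $r\ge1$ maximal runs of failures, and $r+j$ failures in all. Let $Q_n^{r,j}$ be the supremum over $\mathcal D$ of the posterior odds of $X>b$. We write $\lesssim$ for inequality up to a constant factor, and $\asymp$ when this holds in both directions.

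**Theorem 3.** *Suppose $F(x)\asymp x^\alpha$ and $G(t)\asymp t^\gamma$ at zero, with $\alpha,\gamma>0$, and $d_+(u_0)\le0$ for some $u_0\in(0,1)$. If $j\ge1$, suppose also that $d_0>-1$. Put $\sigma=2r\alpha/\gamma$. For fixed $r$ and $j$, as $n\to\infty$,*

$$Q_n^{r,j}\asymp\begin{cases}n^{\alpha-\gamma-r+j},&j\ge\sigma,\\[2pt] n^{\alpha-\gamma-r+\sigma}\,(\log n)^{-(\alpha+r+\sigma)},&j<\sigma.\end{cases}$$

*In particular, after $r$ isolated failures $(j=0)$, conservative confidence tends to one if*

$$\alpha\le\gamma\,\frac{\gamma+r}{\gamma+2r}, \tag{6}$$

*and to zero otherwise.*

## 6. Results: Applying the Theorems

### 6.1 Examples: What Extensive Testing Can Establish

We use the three Beta priors of [1], with $b=10^{-4}$ and doubts of at most $0.05$ about each sign of correlation. We grade the positive doubt by requiring

$$P(D\ge1-t)\le0.05\,t^\gamma,\qquad 0\le t<1.$$

Correlations arbitrarily close to one remain possible. A $\mathrm{Beta}(\alpha,\beta)$ prior has $a_F\Gamma(\alpha+1)=\Gamma(\alpha+\beta)/\Gamma(\beta)$, so (5) gives Table 1.

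**Table 1.** Limiting conservative confidence under failure-free testing.

| Prior | Sign only [1] | $\gamma=1$ | $\gamma=2$ | $\gamma=3$ |
|---|---|---|---|---|
| Beta(2, 20000) | 0 | 0 | 0.976 | 1 |
| Beta(1, 10000) | 0 | 0.952 | 1 | 1 |
| Beta(0.1, 1000) | 0 | 1 | 1 | 1 |

The difference matters at practical test lengths. Take Beta(1, 10000), $\gamma=2$ and $n=120{,}000$. Bounding the contributions of $D=0$ and $D>0$ to $A_n$ separately, and using (4) for $B_n$, gives

$$A_n\le\frac{e^{-13}}{13}+\frac{0.1}{(mb)^2},\qquad B_n\ge\Big(1-\frac{b^2}{(1-b)^2}\Big)^m\,\frac{1-e^{-13}}{13}.$$

Hence $Q_n<0.0091$, and conservative confidence exceeds $99\%$.

With sign information alone, mass $0.05$ can be placed at $d=1$ just above $b$. This gives $Q_n\ge0.0499\,(1+n/10^4)$. Confidence is then below $61\%$ for the same tests, and below $95.3\%$ for every $n$.

### 6.2 Sensitivity to Failures

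Take $\alpha=1$. Failure-free testing leads to certainty exactly when $\gamma>1$. After one failure, (6) requires $\gamma\ge\sqrt2$. So, for $1<\gamma<\sqrt2$, a single failure changes the limiting confidence from one to zero. In general, the limit remains one for every fixed number of isolated failures exactly when $\gamma\ge2\alpha$.

## 7. Discussion

### 7.1 Which Doubts Matter

The bound of [1] is sharp for the beliefs it assumes. The larger confidence in Section 6 comes from additional beliefs, and Corollary 3 identifies exactly what those beliefs must achieve. Whether testing leads to certainty depends on the upper tail of the correlation, compared with the lower tail of the *pfd*. Evidence against very long-lived correlation, such as an analysis of how state is reset between tests, is therefore especially valuable.

### 7.2 Limitations and Future Work

All results assume a stationary first-order Markov chain. Tail beliefs may be hard to justify, and the limits may be approached slowly, so an actual assessment should use Theorem 1 or (4) at its own $n$. For general PK2, the exact value is given by two convex optimisation problems rather than a closed form. Theorem 3 gives orders of magnitude for fixed failure counts. Its leading constants, and records whose failure count grows with $n$, are not treated here.

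## 8. Conclusions

Conservative confidence in a *pfd* bound can be determined exactly under any quantile band on the strength of dependence between tests. The collapse of confidence found in [1] is one regime of this wider problem. Testing overcomes doubt about independence when near-perfect correlation is asymptotically less plausible than near-perfect reliability. Observed failures change this threshold by an explicit amount.

## Appendix A. Properties of the Klotz Likelihood

**Lemma 1.** *For $-1\le d<d'\le1$, the function $g(x)=L(x,d')-L(x,d)$ increases strictly up to a point $x^*\in(0,1)$ and then decreases strictly. Moreover, $g'(x)\ne0$ on $(0,1)\setminus\{x^*,1/2\}$.*

*Proof.* Write $\tilde s=s(x,d')$, which is positive on $(0,1)$, and

$$\Delta=C(x,d')-C(x,d)=a_1x(1-x)+a_2\min(x,1-x)^2 .$$

Here $a_1,a_2\ge0$ are not both zero. On $(0,1/2]$, $\Delta$ is increasing and equals $x$ times a positive affine function. It is also symmetric about $1/2$. So $\log\Delta$ is strictly concave on $(0,1)$.

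Since $s=1-x+C/(1-x)$, we have

$$z:=1-\frac{s(x,d)}{\tilde s}=\frac{\Delta}{(1-x)\tilde s}\in(0,1],\qquad g=(1-x)\,\tilde s^{\,m}\,[1-(1-z)^m].$$

Define $H(t)=\log[1-(1-e^t)^m]$ for $t\le0$, and $H(t)=0$ for $t>0$. For $t<0$,

$$H'(t)=\frac{m}{\sum_{i=0}^{m-1}(1-e^t)^{-i}}\in(0,1],$$

and this is nonincreasing in $t$. Thus $H$ is concave with slopes in $[0,1]$. It follows that

$$\Phi(y_0,y_1,y_2)=y_1+my_2+H(y_0-y_1-y_2)$$

is concave and nondecreasing in each argument. It is strictly increasing in $y_0$ on $y_0\le y_1+y_2$. Since

$$\log g=\Phi\big(\log\Delta,\ \log(1-x),\ \log\tilde s\big),$$

$\log g$ is strictly concave on every interval where $\log\tilde s$ is concave.

If $d'\ge0$, then $\tilde s$ is affine, and this covers $(0,1)$. If $d'<0$, then $\tilde s$ is concave on $(0,1/2]$, while on $[1/2,1)$ the function $g$ is a positive multiple of $(1-x)^n$. In both cases the claims follow, because $g(0)=g(1)=0$. ∎

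Call $c(x,d)$ *submodular* if $c(x,d')-c(x,d)$ is nonincreasing in $x$ whenever $d<d'$.

**Lemma 2.** *If $(m-1)\,x_1h(d_1)\ge2$, then $L$ is submodular on $[x_1,1]\times[-1,d_1]$.*

*Proof.* For $d\ne0$, $\partial_dL=m\,(\partial_dC)\,s^{m-1}$. For $x\ge1/2$, both variable factors are nonnegative and nonincreasing in $x$. For $x_1\le x<1/2$, (3) bounds the logarithmic derivative in $x$ by $2/x-(m-1)h(d)\le0$. Integrate over $d$. ∎

## Appendix B. Proof of Theorem 1 and Corollaries 1 and 2

We use Kantorovich duality in the following form [8]. Let $\mu,\nu$ be measures of equal finite mass on compact subsets of $\mathbb R$, and let $c$ be continuous. Then

$$\max_\pi\int c\,d\pi=\min_\psi\left\{\int\max_d\,[c(x,d)-\psi(d)]\,d\mu(x)+\int\psi\,d\nu\right\}, \tag{7}$$

where $\pi$ ranges over couplings of $\mu,\nu$ and $\psi$ over continuous functions. Both extrema are attained. A coupling $\pi$ and a function $\psi$ are both optimal if and only if $d$ attains the inner maximum for $\pi$-almost every $(x,d)$.

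*Step 1: separating the two sides of $b$.* We must maximise the odds

$$E[L\mathbf 1_{X>b}]\big/E[L\mathbf 1_{X\le b}].$$

The denominator is positive, since $b<1/2$.

Take a feasible prior, and let $\delta$ be the quantile function of $D$. Let $\delta_l$ on $(0,q)$ and $\delta_u$ on $(q,1)$ be nondecreasing functions carrying Lebesgue measure to $P(D\in\cdot\,,X\le b)$ and $P(D\in\cdot\,,X>b)$. The inequalities

$$P(D\le t,X\le b)\le P(D\le t),\qquad P(D>t,X>b)\le P(D>t)$$

give $\delta_l\ge\delta\ge d_-$ and $\delta_u\le\delta\le d_+$ almost everywhere.

By randomising at atoms, construct a uniform variable $V$ such that $V<q$ and $D=\delta_l(V)$ on $\{X\le b\}$, while $V>q$ and $D=\delta_u(V)$ on $\{X>b\}$. Replace $D$ by $d_*(V)$. The new prior is feasible, because $d_*$ is a quantile function within the band. The numerator has not decreased, and the denominator has not increased. One of them changes strictly unless $D=d_*(V)$ almost surely.

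Conversely, any coupling of $f\,dx|_{[0,b]}$ with $\nu_l$, added to any coupling of $f\,dx|_{(b,1]}$ with $\nu_u$, is a feasible prior. The two couplings can therefore be optimised separately. Applying (7) to $L$ and to $-L$ proves (i).

Since $d_+\not\equiv-1$, we have $A_n>0$. So a prior is optimal exactly when its numerator is $A_n$ and its denominator is $B_n$. This proves the existence and the characterisation in (ii).

*Step 2: uniqueness.* Above $b$, put $c=L$. Below $b$, reflect $\nu_l$ and put $c(x,d)=-L(x,-d)$. In either case we maximise $\int c\,d\pi$, and Lemma 1 applies to $g=c(\cdot,d')-c(\cdot,d)$ for $d<d'$.

Fix an optimal $\psi$. Let $\chi(x)=\max_d[c(x,d)-\psi(d)]$, and let $S$ be the compact set of pairs attaining this maximum. Every optimal coupling is concentrated on $S$. Put $T(x)=\min\{d:(x,d)\in S\}$. Let $Z$ be the set of levels $d$ whose section $\{x:(x,d)\in S\}$ is a single point, denoted $R(d)$. The endpoints of sections of a compact set are semicontinuous, so $T$, $Z$ and $R$ are Borel.

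The function $\chi$ is Lipschitz. Hence $\mu$-almost every $x$ is an interior point, different from $1/2$, at which $\chi$ is differentiable. At such a point, $(x,d)\in S$ implies $\partial_xc(x,d)=\chi'(x)$, because $\chi-c(\cdot,d)$ has a minimum at $x$.

Suppose that $(x,d')\in S$ for such an $x$, with $d'>d:=T(x)$. Then $g'(x)=0$, so $x$ is the unique maximiser of $g$. Any $(y,d')\in S$ satisfies

$$g(y)\ge\psi(d')-\psi(d)=g(x),$$

which forces $y=x$. Thus $d'\in Z$.

The part of an optimal coupling with $d\in Z$ must be the image of $\nu|_Z$ under $d\mapsto(R(d),d)$. The remaining part therefore has a determined first marginal, and we have just shown that it lies on the graph of $T$. So it too is determined. This completes (ii).

*Step 3: finitely many levels.* By Lemma 1, two of the curves $c(\cdot,d)-\psi(d)$ meet at most twice. So, outside a finite set, the maximising level is unique and locally constant. The optimality condition on $\psi$ now follows from the criterion stated after (7).

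List the selected levels from left to right, merging adjacent repetitions. The list has no subsequence $d',d,d'$ with $d<d'$. Otherwise there would be $x_1<x_2<x_3$ with

$$g(x_2)\le\psi(d')-\psi(d)\le\min\{g(x_1),g(x_3)\},$$

contradicting Lemma 1.

Such a list on $k'$ levels has length at most $2k'-1$, as for Davenport–Schinzel sequences [12]. Indeed, the largest level occurs once. Deleting it, and merging its neighbours if they are equal, shortens the list by at most two, so induction applies. Finally, $|K_l|+|K_u|\le k+1$, because $d_*$ is monotone. The two sides together have at most $2(k+1)-2=2k$ intervals. ∎

*Proof of Corollary 1.* Take $d_-=-\mathbf 1_{(0,\phi_1]}$ and $d_+=\mathbf 1_{(1-\phi_2,1)}$. Then PK2 says that $P(D<0)\le\phi_1$ and $P(D>0)\le\phi_2$. The measure $\nu_l$ has mass $\min(\phi_1,q)$ at $-1$, the measure $\nu_u$ has mass $\min(\phi_2,1-q)$ at $1$, and all other mass is at $0$. By Step 3, each nonzero level occupies one interval. This gives the formula.

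To meet the equalities (1), move any missing mass from $d=0$ to $d=\pm\varepsilon$. Enough is available, because $\phi_1+\phi_2\le1$. Letting $\varepsilon\to0$ shows that the infimum is unchanged. ∎

*Proof of Corollary 2.* Represent a feasible $X$ as its quantile function evaluated at a uniform $U$. If $U<q$, then $X\le\xi(U)\le b$. If $X>b$, then almost surely $U>q$ and $X\ge\xi(U)$. Since $L$ is nonincreasing in $x$, the odds are at most

$$E[L(\xi(U),D)\mathbf 1_{U>q}]\big/E[L(\xi(U),D)\mathbf 1_{U\le q}].$$

The proof of Theorem 1(i) did not use a density. Applied with the event $\{U\le q\}$, it shows that the maximum of this ratio is $A_n/B_n$.

Conversely, take a maximising pair $(U,D)$. Set $X=\xi_+(U)$ for $U\le q$, and $X=\min\{\xi_+(U),\max(\xi_-(U),b+\varepsilon)\}$ otherwise. This prior is feasible, and $X>b$ exactly when $U>q$. Its odds tend to $A_n/B_n$ as $\varepsilon\to0$, by bounded convergence. ∎

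## Appendix C. Asymptotics of Failure-free Testing

We use the rearrangement inequality [9]. Among couplings of two measures on compact intervals, the integral of a continuous submodular function is minimised by pairing quantiles in the same order, and maximised by pairing them in opposite orders.

Put $p=1-q$. For $0<v<p$, write

$$x_v=\xi(q+v),\qquad t_v=1-d_+(1-v).$$

Both are nondecreasing in $v$. Let $x_0=\lim_{v\downarrow0}x_v\in[b,1)$.

### Proof of Theorem 2

*Finite $n$.* The tent prior is one of the couplings in Appendix B, so $\bar A_n\le A_n$ and $B_n\le\bar B_n$. The lower bound on $B_n$ follows from $D\ge d_0$.

Any coupling above $b$ can be represented as $(x_v,1-t_w)$, where $v$ and $w$ each have Lebesgue marginal on $(0,p)$. By monotonicity, considering the smaller of $v$ and $w$,

$$L(x_v,1-t_w)\le L(x_v,1-t_v)+L(x_w,1-t_w).$$

Integrating gives $A_n\le2\bar A_n$.

For the limits, we truncate $L$ to make it submodular, and average the error over the truncation point.

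*The numerator, when $t_v>0$ for all $v$.* Fix $Y>y_0:=4/b$ and take $m>Y$. For $y\in[y_0,Y]$, put $\hat d=1-y/m$. By Lemma 2, $L(x,\min(d,\hat d))$ is submodular for $x\ge b$. For $x\ge x_0$,

$$L(x,d)\le L(x,\min(d,\hat d))+L(x_0,d)\mathbf 1_{d>\hat d}.$$

The tent coupling maximises the integral of the first term. The integral of the second is the same for all couplings. Therefore

$$A_n\le\bar A_n+\int_{mt_v<y}\big[L(x_0,1-t_v)-L(x_v,1-t_v)\big]dv+\int_{mt_v<y}L(x_v,\hat d)\,dv. \tag{8}$$

The initial intervals $\{v:mt_v<Y\}$ decrease to the empty set. On them $x_v\to x_0$ uniformly, and so

$$\frac{L(x_0,1-t_v)}{L(x_v,1-t_v)}=\frac{1-x_0}{1-x_v}\left(1+\frac{t_v(x_v-x_0)}{1-t_vx_v}\right)^m\to1$$

uniformly. The first integral in (8) is thus $o(\bar A_n)$, uniformly in $y$.

When $mt_v<y$, we have $L(x_v,\hat d)\le L(x_v,1-t_v)\,e^{-b(y-mt_v)}$. By Tonelli's theorem, the average of the last integral in (8) over $y\in[y_0,Y]$ is at most $\bar A_n/[b(Y-y_0)]$. Hence

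$$\limsup_n\frac{A_n}{\bar A_n}\le1+\frac1{b(Y-y_0)}.$$

Now let $Y\to\infty$.

*The numerator, when $t_v=0$ for some $v>0$.* For $x\ge b$,

$$0\le L(x,d)-(1-x)\mathbf 1_{d=1}\le e^{-mbh(d)}\mathbf 1_{d<1}.$$

The integral of the right side does not depend on the coupling, and tends to zero. The tent coupling maximises the integral of $(1-x)\mathbf 1_{d=1}$, since it assigns $d=1$ to the smallest $x$. So $A_n$ and $\bar A_n$ have the same positive limit.

*The denominator.* Put $h_0=h(d_-(q))>0$. Fix $Y>y_0:=4/h_0$ and take $m>Y/b$. For $y\in[y_0,Y]$, put $\tau=y/m$. By Lemma 2, $L(\max(x,\tau),d)$ is submodular for $d\le d_-(q)$.

For $x<\tau$ and $d_0\le d\le d_-(q)$, (3) gives $L(\tau,d)\le L(x,d)\,e^{-h_0(y-mx)}$. Consequently, for these $d$ and all $x\le b$,

$$L(x,d)\ge L(\max(x,\tau),d)+L(x,d_0)\big(1-e^{-h_0(y-mx)}\big)\mathbf 1_{x<\tau}.$$

The tent coupling minimises the integral of the first term, and the second term depends only on $x$. Write $L_u=L(\xi(u),d_-(u))$. Discarding the first term on $\{x<\tau\}$ after this minimisation, we obtain

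$$B_n\ge\bar B_n-\int_{m\xi(u)<y}\big[L_u-L(\xi(u),d_0)\big]du-\int_{m\xi(u)<y}L_u\,e^{-h_0(y-m\xi(u))}du. \tag{9}$$

The initial intervals $\{u:m\xi(u)<Y\}$ decrease to the empty set. On them, (3) gives

$$0\le\log\frac{L_u}{L(\xi(u),d_0)}\le\frac{Y\,(d_-(u)-d_0)}{1-2b}\to0$$

uniformly. So the first integral in (9) is $o(\bar B_n)$, uniformly in $y$. The average of the second over $y$ is at most $\bar B_n/[h_0(Y-y_0)]$. Let $n\to\infty$, and then $Y\to\infty$. ∎

### Proof of Corollary 3

(i) If $G(0)>0$, then $A_n$ is bounded away from zero and $B_n\le1$, so both conditions fail. Suppose $G(0)=0$. Then $d_-(q)\le d_+(q)<1$, so $h_0>0$.

The doubling condition implies $F(x)>0$ for $x>0$, and $F(yx)\lesssim(1+y)^\kappa F(x)$ for some $\kappa$. For large $m$, (3) gives

$$F(1/m)\lesssim B_n\le E\,e^{-mh_0X}=\int_0^\infty e^{-y}F\Big(\frac y{mh_0}\Big)dy\lesssim F(1/m).$$

For large $m$ and $v<G(1/m)$, we have $t_v\le1/m$ and $x_v\le x_{p/2}<1$. Also $h(d)\ge(1-d)/2$. Hence

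$$G(1/m)\lesssim\bar A_n\le A_n\le\int_0^\infty e^{-y}G\Big(\frac{2y}{mb}\Big)dy.$$

If $Q_n\to0$, then $G(1/m)/F(1/m)\to0$. Monotonicity and doubling extend this to all $t\downarrow0$.

Conversely, suppose $G=o(F)$. Then $G/F$ is bounded on $(0,\infty)$. So $G(2y/(mb))/F(1/m)$ is bounded by a fixed polynomial in $y$, and tends to zero for each $y$. Dominated convergence gives $Q_n\to0$.

(ii) Inverting the tail assumptions gives $\xi(u)\sim(u/a_F)^{1/\alpha}$ and $t_v\sim(v/a_G)^{1/\gamma}$. Also $x_0=b$, $h(d_0)=1$, and $s(x,d)=1-h(d)x+O(x^2)$ uniformly in $d$. Substituting $u=zm^{-\alpha}$ and $v=zm^{-\gamma}$,

$$m^\alpha\bar B_n\to\int_0^\infty e^{-(z/a_F)^{1/\alpha}}dz=a_F\,\Gamma(\alpha+1),$$

$$m^\gamma\bar A_n\to(1-b)\int_0^\infty e^{-b(z/a_G)^{1/\gamma}}dz=(1-b)\,a_G\,b^{-\gamma}\,\Gamma(\gamma+1).$$

Dominated convergence applies because $L\le e^{-mh(d)x}$, with $\xi(u)\gtrsim u^{1/\alpha}$, $h(d_-(u))\ge h_0$ and $h(1-t_v)\gtrsim v^{1/\gamma}$ throughout the ranges of integration. Theorem 2 now gives (5). ∎

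## Appendix D. Proof of Theorem 3

Put $\theta=(1-s)/x$. Then $h(d)\le\theta\le1-d\le2$ and $1-\lambda=(1-x)\theta$. The record has $r$ transitions in each direction, $j$ from failure to failure, and $N=n-1-2r-j$ from success to success. Its likelihood is

$$\ell=(1-x)^{r+1}\,x^r\,\theta^{2r}\,\lambda^j\,(1-\theta x)^N .$$

Define

$$a_n=n^{-\gamma-2r},\qquad b_n=\begin{cases}n^{-\alpha-r-j},&j\ge\sigma,\\ (\log n/n)^{\alpha+r+\sigma},&j<\sigma.\end{cases}$$

The claim is that $Q_n^{r,j}\asymp a_n/b_n$. Below, $n$ is large, and constants depend on neither $n$ nor the choice of prior in $\mathcal D$.

We use one elementary estimate. If $W\ge0$ and $P(W\le t)\lesssim t^\rho$, then for fixed $k\ge0$ and $a>0$,

$$E[W^ke^{-aNW}]\lesssim N^{-k}E[e^{-aNW/2}]\lesssim N^{-k-\rho}. \tag{10}$$

*Step 1: every feasible prior has numerator $\lesssim a_n$.* For $x>b$, $\ell\le(1-d)^{2r}e^{-Nb(1-d)/2}$. Apply (10) to $W=1-D$, using $P(W\le t)\le G(t)$.

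*Step 2: every feasible prior has denominator $\gtrsim b_n$.* For a sufficiently small fixed $\eta>0$ and all small $\varepsilon$, the event

$$\Omega_\varepsilon=\{\eta\varepsilon<X\le\varepsilon,\ \ 1-D>\eta\varepsilon^{\alpha/\gamma}\}$$

has probability at least $F(\varepsilon)-F(\eta\varepsilon)-G(\eta\varepsilon^{\alpha/\gamma})\gtrsim\varepsilon^\alpha$. On this event,

$$\ell\gtrsim\varepsilon^r\theta^{2r}\lambda^je^{-2n\varepsilon\theta},\qquad\theta^{2r}\gtrsim\varepsilon^\sigma,\qquad\lambda^j\gtrsim\varepsilon^j .$$

The last bound is trivial for $j=0$, and otherwise follows from $\lambda\ge x\min(1,1+d_0)$. Note also that $\lambda\ge1/2$ whenever $\theta\le1/2$.

*Case $j\ge\sigma$.* Take $\varepsilon=1/n$. If $\theta\le1/2$, then $\ell\gtrsim\varepsilon^{r+\sigma}\ge\varepsilon^{r+j}$. If $\theta>1/2$, then $\ell\gtrsim\varepsilon^{r+j}$.

*Case $j<\sigma$.* Take $\varepsilon=a\log n/n$, with $0<4a<\sigma-j$. If $\theta\le1/\log n$, then $\ell\gtrsim\varepsilon^{r+\sigma}$. Otherwise,

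$$\ell\gtrsim\varepsilon^{r+j}(\log n)^{-2r}n^{-4a}\gtrsim\varepsilon^{r+\sigma}.$$

In both cases, multiplying by $P(\Omega_\varepsilon)$ gives the required bound.

*Step 3: a feasible prior attains both orders.* Start with the tent prior, but use $d_+$ on both sides of $b$. Then $D$ has quantile function $d_+$, so the prior is feasible.

Above $b$, $t_v\asymp v^{1/\gamma}$ for small $v$. For $v\in I_n:=(n^{-\gamma},2n^{-\gamma})$, we have $\theta\asymp1/n$, $\lambda\ge1/2$ and $b\le x_v\le x_{p/2}<1$. So $\ell\asymp n^{-2r}$ there, and any half of $I_n$ contributes $\gtrsim a_n$ to the numerator.

Below $b$, $\theta\ge h_1:=h(d_+(q))$, which is positive because $G(0)=0$.

*Case $j\ge\sigma$.* Below $b$, we have $\lambda\le X$ when $U\le u_0$, and $X\ge\xi(u_0)>0$ when $U>u_0$. So $\lambda\lesssim X$ throughout. By (10), the denominator is at most a constant times

$$E[X^{r+j}e^{-Nh_1X}]\lesssim b_n .$$

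*Case $j<\sigma$.* Put $\varepsilon=K\log n/n$ and $w=F(\varepsilon)\asymp\varepsilon^\alpha$, where $K$ is a large constant. One of the intervals $(0,w)$ and $(w,2w)$ covers at most half of $I_n$; call it $J$. Exchange, by translation, the values of $D$ assigned to $U\in(0,w)$ and to $U\in q+J$. Both marginals are preserved. At least half of $I_n$ is untouched, so the numerator is still $\gtrsim a_n$.

For $U<w$, we now have $X\le\varepsilon$ and $\theta\le t_{2w}\lesssim\varepsilon^{\alpha/\gamma}$. This range contributes $\lesssim\varepsilon^{\alpha+r+\sigma}\asymp b_n$ to the denominator. For $w<U\le q$, we have $X>\varepsilon$ and $\theta\ge h_1$. This range contributes

$$\lesssim e^{-Nh_1\varepsilon}\le n^{-Kh_1/2},$$

which is $o(b_n)$ for large enough $K$.

Thus $Q_n^{r,j}\asymp a_n/b_n$. For $j=0$, this tends to zero when $\alpha-\gamma-r+\sigma\le0$, with the logarithm deciding the case of equality, and to infinity otherwise. That inequality rearranges to (6). ∎
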